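# Self-stabilizing Iterative Computation over Bounded One-Way Registers: The Optimal Error Factors Are 2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoch, Bickson and Dolev showed that the Jacobi iteration for a normalized diagonally dominant system $Wu=v$ is self-stabilizing, even in an asynchronous network. If the inputs stay within $\delta$ of $v$, the outputs approach a box of radius $c_1\delta$ around $u$. No algorithm can make $c_1$ smaller than $K=\|W^{-1}\|_\infty$, and the Jacobi iteration can miss $K$ by an arbitrarily large factor.

We determine the best worst-case factor, as an infimum, for deterministic asynchronous algorithms with bounded inputs and with one-way registers whose size does not depend on the number $n$ of nodes. It is 2 when $\delta$ is known. It is 3 when one algorithm must serve every $\delta$, up to an arbitrarily small additive error.

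The upper bounds hold for every normalized diagonally dominant $W$, with a stabilization time independent of $n$. The lower bounds hold on explicit acyclic networks, for small $\delta$ and for registers of up to $c\log n$ bits, where $c>0$ depends on how closely the factors are approached. They allow nonlinear algorithms with unlimited local memory and full knowledge of $W$.

## 1 Introduction

A sensor network that calibrates its readings by solving a linear system $Wu=v$ never sees a fixed right-hand side. The readings fluctuate, the nodes run at different speeds, and their memory may be corrupted. Hoch, Bickson and Dolev [1] modeled this situation and analyzed the Jacobi iteration in it. Suppose that $W$ is normalized diagonally dominant and that the inputs stay within $\delta$ of $v$. They proved that, from any configuration, the error after $t$ rounds is at most $c_1\delta$ plus a term that decays geometrically in $t$. For asynchronous networks their constant is $c_1=1/(1-\beta)$, where $\beta$ is the maximum norm of the Jacobi matrix.

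A *fixed* perturbation of size $\delta$ moves the solution by at most $K\delta$, where $K=\|W^{-1}\|_\infty$. The error of the Jacobi iteration can be far larger. Contributions that cancel in $W^{-1}$ travel along different paths, and they stop cancelling when they carry readings taken at different times. One can approach the radius $K\delta$ by forwarding every reading separately, but the messages then grow with the network. This leads to our question: *how close to $K\delta$ can an algorithm with short messages come?*

We answer it for deterministic algorithms in the asynchronous register model of [1], with one-way links and inputs in $[-1,1]$. Let $E(\delta)$ be the radius that an algorithm guarantees in the limit.

* **Upper bounds (Theorems 1 and 2).** Let $W$ be normalized diagonally dominant. For each given $\delta\in(0,1]$ there is an algorithm with $E(\delta)\le(2+\varepsilon)K\delta$. There is also a single algorithm with $E(\delta)\le K((3+\varepsilon)\delta+\eta)$ for all $\delta\in[0,1]$. Here $\varepsilon,\eta>0$ are arbitrary. Register size and stabilization time depend only on $\beta$, $\varepsilon$, and $\delta$ or $\eta$.
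* **Lower bound (Theorem 3, the main result).** For every $\varepsilon>0$ and every $b$ there is an acyclic network with $2^{O_\varepsilon(b)}$ nodes, and with $\beta$ depending only on $\varepsilon$, on which every algorithm with $b$-bit registers satisfies
$$E(\delta)\ge(2-\varepsilon)K\delta\qquad\text{and}\qquad E(0)+E(\delta)\ge(3-\varepsilon)K\delta$$
for all $0<\delta\le\delta_0(\varepsilon)$.

The main difficulty in the lower bound is that an algorithm may attach counters, checksums or summaries of the past to its messages in order to recognize stale data. We use the polynomial method to find stale messages that are also correct messages for some other input. A node cannot reject such a message.

Other works bound the error of a given contracting iteration. The extended version [2] of [1] keeps the same constants. Spiteri, Miellou and El Baz [3] treat rounding errors in asynchronous linear iterations. Bernstein and Dall'Anese [4] track moving fixed points, again with a bound proportional to $1/(1-\beta)$. Our algorithm ignores small residuals, an idea that Bauso, Giarré and Pesenti [5] used for consensus under bounded disturbances. Its update is the play operator of hysteresis theory [6], and our way of combining several thresholds follows Lepski [7].

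Cutting and pasting stable configurations is a known way to prove lower bounds on register size [8, 9], and self-stabilization over one-way links is studied in [10]. Those results concern discrete tasks with fixed inputs. For the problem of [1], we know of no earlier lower bound above $K\delta$ that covers arbitrary local computation. Nor do we know of an earlier $O(K\delta)$ upper bound with one-way registers of size independent of $n$.

Section 2 gives the model. Sections 3 and 4 present and analyze the algorithm for known $\delta$, and Section 5 extends it to unknown $\delta$. Section 6, which can be read directly after Section 2, proves the lower bound. Section 7 discusses the results and their limits.

## 2 Model and Problem Definition

All norms are maximum norms. Throughout, $W$ is a real $n\times n$ matrix that is *normalized diagonally dominant*: $|W_{ii}|\ge1$ and $|W_{ii}|>\sum_{j\ne i}|W_{ij}|$ for all $i$. Put $a_i=1/W_{ii}$, $A=\operatorname{diag}(a_i)$ and $B=\mathrm{Id}-AW$. The system $Wu=v$ then reads
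$$u_i=a_iv_i+\sum_jB_{ij}u_j. \tag{1}$$
Conversely, equations of this form with $0<|a_i|\le1$, $B_{ii}=0$ and $\|B\|<1$ come from such a matrix. We write
$$\beta=\|B\|<1,\qquad K=\|W^{-1}\|,\qquad L=\frac{\|A\|}{1-\beta}.$$
Since $W^{-1}=(\mathrm{Id}-B)^{-1}A$ and $A=(\mathrm{Id}-B)W^{-1}$,
$$K\le L\le \frac{2K}{1-\beta}. \tag{2}$$

The network has a directed edge $j\to i$ whenever $B_{ij}\neq0$. This edge carries a register $R_{ji}$, written by $j$ and read by $i$. Links are one-way: there is a register in the opposite direction only if $B_{ji}\ne0$. Node $i$ has an input $I_i\in[-1,1]$, which may change at any step.

**Definition 1.** A **$b$-bit algorithm** for $W$ uses registers of $b$ bits and places a deterministic machine at each node. In an atomic step, one node changes its state and performs at most one operation: it reads its input, reads one incoming register, or writes one outgoing register. Its output $O_i\in\mathbb R$ is a function of its state. A **configuration** consists of all states and register contents.

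The machines may differ from node to node, may depend on all of $W$, and may have infinitely many states. As in [1], the code is not subject to faults.

**Definition 2.** A run is **$\delta$-bounded around** $v\in[-1,1]^n$ if all its input vectors are within $\delta$ of $v$. A **round** is a segment of the run in which every node takes a step.

**Definition 3.** Consider the finite runs that start from configuration $\mathcal C$, are $\delta$-bounded around $v$, and contain at least $t$ disjoint rounds. Let $E_t(\delta,\mathcal C,v)$ be the supremum of $\|O-W^{-1}v\|$ at the ends of these runs. The **radius** of the algorithm is
$$E(\delta)=\sup_{\mathcal C,\,v}\ \lim_{t\to\infty}E_t(\delta,\mathcal C,v).$$

A guarantee of the form proved in [1], namely $c_1\delta+c_2^{\,t}z$ with $c_2<1$ and $z$ determined by $\mathcal C$ and $v$, implies $E(\delta)\le c_1\delta$. Definition 3 also permits arbitrarily slow convergence.

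Three observations locate the problem.

1. *Every algorithm has $E(\delta)\ge K\delta$ for $\delta\le1$.* Choose $i$ and a sign vector $s$ with $(W^{-1}s)_i=K$. The constant input $0$ is $\delta$-bounded around both $\delta s$ and $-\delta s$.
2. *Long registers nearly attain this bound.* With $O(n\log(2/\eta))$ bits, round each input to precision $\eta$ and forward it along a fixed shortest-path tree. Node $i$ applies row $i$ of $W^{-1}$ to its copies. Then $E(\delta)\le K(\delta+\eta)$.
3. *The Jacobi iteration can miss it by any factor.* Let $G$ be the rotation of the plane by a right angle, and let $W=\mathrm{Id}-\beta G$. Then $K=(1+\beta)/(1+\beta^2)<5/4$. In lockstep, the inputs $\delta G^t\mathbf 1$ sustain the Jacobi outputs $\delta G^t\mathbf 1/(1-\beta)$. These inputs are $\delta$-bounded around $0$, so the radius is at least $\delta/(1-\beta)$.

## 3 The Proposed Solution

The algorithm has a width $w\in(0,1]$ and an accuracy $\varepsilon\in(0,1]$. In this section and the next, let
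$$\gamma=\varepsilon/6,\qquad q=\gamma(1-\beta)Kw,\qquad \Lambda=q\mathbb Z\cap[-L,L].$$
Node $i$ keeps a value $X_i$, which is also its output. It computes the Jacobi update but moves only as far as is needed to come close to it.

```
Algorithm Lazy-Iterative(w, ε)                 /* code of node i */

01: Forever do:
02:    read I_i into x;
03:    for each edge j → i:  read R_ji into c_j;
04:    set y := a_i·x + Σ_j B_ij·c_j;
05:    while |X_i − y| > |a_i|·w + q:  move X_i by q toward y;
06:    for each edge i → j:  write X_i to R_ij;
07: od.
```

*Figure 1. Lines 04–05 form one local step, called an update.*

The variable $x$ ranges over $[-1,1]$. The variables $X_i$, $c_j$ and the registers range over $\Lambda$, and an unused bit pattern is read as $0$. All of these, and the program counters, start with arbitrary values. We have $|y|\le\|A\|+\beta L=L$, and line 05 never passes $y$, so $X_i$ stays in $\Lambda$. By (2),
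$$|\Lambda|\le 1+\frac{24}{\varepsilon(1-\beta)^2w}. \tag{3}$$

As in [1], we measure time in *full rounds*, in each of which every node makes a complete pass through lines 02–06. A pass has bounded length, so the number of full rounds tends to infinity with the number of rounds, uniformly over runs.

## 4 Analysis of Lazy-Iterative

Fix a run that is $\delta$-bounded around $v$, where $\delta\le w$. By extending it, we may assume that it has infinitely many full rounds. Let full round $s$ end at time $t_s$, with $t_0=0$. Put
$$u=W^{-1}v,\qquad e(t)=X(t)-u,\qquad M(s)=\sup_{t\ge t_s}\|e(t)\|,\qquad \rho=K(w+\delta)+\frac q{1-\beta}.$$

We use the following fact.

**(F)** An update made after $t_{s+2}$ uses an input of the run, and values that the variables $X_j$ held at times at least $t_s$.

Indeed, its pass began after $t_{s+1}$, and every register was written during full round $s+1$.

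The *target* of an update at node $i$ is $\theta=\sum_jB_{ij}(c_j-u_j)$. It is the error that a Jacobi update would have if the input were exactly $v_i$.

**Lemma 1.** Consider an update whose pass began during the run. Then:

(a) the new value of $e_i$ lies between its old value and $\theta$;

(b) the new value satisfies $|e_i-\theta|\le|a_i|(w+\delta)+q$.

*Proof.* By (1), $|y-(u_i+\theta)|\le|a_i|\delta$. Together with the stopping condition of line 05, this gives (b). If $X_i$ moves up, then after its last move
$$X_i<y-|a_i|w\le y-|a_i|\delta\le u_i+\theta .$$
The case of a downward move is symmetric. This gives (a). ∎

The contraction argument of [1] gives a first, coarse bound.

**Lemma 2.** If $s_0=\lceil\ln(1/w)/(1-\beta)\rceil$, then $M(s_0)\le6\rho/(1-\beta)$.

*Proof.* Let $r_0=2L$ and $r_{s+1}=\beta r_s+\|A\|(w+\delta)+q$. We claim that from time $t_s$ on, each $X_j$ and each register written by $j$ is within $r_s$ of $u_j$. For $s=0$ this holds because $|u_j|\le K\le L$. For the inductive step, apply Lemma 1(b) to the complete pass of each node in full round $s+1$, and to all its later passes. Since $\beta^{s_0}\le w$,
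$$M(s_0)\le 2Lw+L(w+\delta)+\frac q{1-\beta}.$$
By (2), this is at most $6\rho/(1-\beta)$. ∎

The next lemma shows that fluctuating inputs cannot keep the outputs oscillating.

**Lemma 3.** Let $r=M(s)$. The total variation of each $e_i$ on $[t_{s+2},\infty)$ is at most $6r/(1-\beta)$.

*Proof.* Fix a finite interval $[t_{s+2},t]$, and let $V$ be the largest variation of a coordinate of $e$ on it. Let $\theta_1,\theta_2,\dots$ be the targets of the updates of node $i$ in $(t_{s+2},t]$. Let $f_0=e_i(t_{s+2})$, and let $f_k$ be the value of $e_i$ after the $k$th of these updates. By Lemma 1(a),
$$|f_k-f_{k-1}|=|f_{k-1}-\theta_k|-|f_k-\theta_k|.$$
Summing over $k$ and using the triangle inequality,
$$\sum_k|f_k-f_{k-1}|\le|f_0-\theta_1|+\sum_{k\ge2}|\theta_k-\theta_{k-1}|.$$
By (F), the first term is at most $2r$.

Consider the successive values of $c_j$ in these updates. The first may have been read before $t_{s+2}$. It is followed by zero or more copies of the content of $R_{ji}$ at time $t_{s+2}$. The rest are values of $X_j$ at nondecreasing times in $[t_{s+2},t]$. By (F), all these values are within $r$ of $u_j$, so their sequence has variation at most $4r+V$. Hence $V\le2r+\beta(4r+V)$, and the lemma follows. ∎

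We now apply $W^{-1}$ to a time average of the errors. This step recovers the cancellations in $W^{-1}$.

**Lemma 4.** Let $T=\lceil18/(\gamma(1-\beta)^2)\rceil$ and $r=M(s)$. Then
$$M(s+T+4)\le\max\{\beta r,\ \rho+\gamma r\}.$$

*Proof.* Let $\bar e$ be the average of $e(t_k)$ over $k=s+5,\dots,s+T+4$. For each such $k$, the last update of node $i$ up to time $t_k$ occurs after $t_{k-1}$. By (F), it uses values held during $[t_{k-3},t_k]$. Lemma 1(b) gives
$$\big|((\mathrm{Id}-B)e(t_k))_i\big|\le|a_i|(w+\delta)+q+\sum_j|B_{ij}|\operatorname{Var}\big(e_j;[t_{k-3},t_k]\big).$$
Each full round belongs to at most three of these intervals. Averaging and applying Lemma 3, we can write $(\mathrm{Id}-B)\bar e=Ad+d'$ with
$$\|d\|\le w+\delta,\qquad\|d'\|\le q+\frac{18r}{(1-\beta)T}.$$
Therefore $\bar e=W^{-1}d+(\mathrm{Id}-B)^{-1}d'$ has norm at most $\rho+\gamma r$.

Now let $t\ge t_{s+T+4}$, and suppose that $e_i(t)>\beta r$. Every target after $t_{s+2}$ has absolute value at most $\beta r$. By Lemma 1(a), an update after $t_{s+2}$ that ends above $\beta r$ cannot have increased $e_i$. Going backward from $t$, we find that $e_i\ge e_i(t)$ throughout $[t_{s+2},t]$. Thus $e_i(t)\le\bar e_i\le\rho+\gamma r$. The case $e_i(t)<-\beta r$ is symmetric. ∎

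**Theorem 1.** Let $W$ be normalized diagonally dominant, and let $w,\varepsilon\in(0,1]$. Lazy-Iterative uses registers of $O\big(\log\frac{2}{\varepsilon w(1-\beta)}\big)$ bits. From any configuration, in any run that is $\delta$-bounded around $v$ with $\delta\le w$, it satisfies
$$\|O-W^{-1}v\|\le(1+\varepsilon)K(w+\delta)$$
at all times after
$$\Big\lceil\frac{\ln(1/w)}{1-\beta}\Big\rceil+O\Big(\frac1{\varepsilon(1-\beta)^3}\log\frac2{\varepsilon(1-\beta)}\Big)$$
full rounds. In particular, the choice $w=\delta$ gives $E(\delta)\le2(1+\varepsilon)K\delta$ and $E(0)\le(1+\varepsilon)K\delta$.

*Proof.* The register size follows from (3). Let $\rho^*=\rho/(1-\gamma)$, so that $\rho+\gamma\rho^*=\rho^*$. If $M(s)\le\rho^*+D$ with $D\ge0$, then Lemma 4 gives
$$M(s+T+4)\le\rho^*+\max\{\beta,\tfrac12\}\,D.$$
Start from Lemma 2 and repeat this $\big\lceil\frac2{1-\beta}\ln\frac6{\gamma(1-\beta)}\big\rceil$ times. The error is then at most $\rho^*+\gamma\rho\le(1+3\gamma)\rho$. Finally, $\rho\le(1+\gamma)K(w+\delta)$ and $(1+3\gamma)(1+\gamma)\le1+\varepsilon$. ∎

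## 5 Extension to Unknown $\delta$

The algorithm of [1] is not told $\delta$. To obtain the same property, we run several widths at once.

Given $\varepsilon,\eta\in(0,1]$, let $\varepsilon'=\varepsilon/7$ and $K'=(1+\varepsilon')K$. Let $w_k=(1+\varepsilon')^{-k}$ for $k=0,\dots,\kappa$, where $\kappa$ is the first index with $w_\kappa\le\eta/3$. Algorithm *Multi-Lazy-Iterative* runs all the copies Lazy-Iterative$(w_k,\varepsilon')$ in one loop, with one field per copy in each register. From its values $X_i^0,\dots,X_i^\kappa$, node $i$ forms the intervals
$$J_k=[X_i^k-K'w_k,\ X_i^k+K'w_k].$$
It starts with $X_i^\kappa$, projects successively onto $J_\kappa,J_{\kappa-1},\dots,J_0$, and outputs the result.

**Theorem 2.** Let $W$ be normalized diagonally dominant, and let $\varepsilon,\eta\in(0,1]$. Multi-Lazy-Iterative uses registers of $O\big(\varepsilon^{-1}\log^2\frac2{\varepsilon\eta(1-\beta)}\big)$ bits and satisfies
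$$E(\delta)\le K\big((3+\varepsilon)\delta+\eta\big)\qquad\text{for all }\delta\in[0,1].$$
This error bound holds after the number of full rounds given in Theorem 1 for $w=\eta/4$.

*Proof.* We have $\kappa=O(\varepsilon^{-1}\log(3/\eta))$ and $w_\kappa\ge\eta/4$. This gives the bounds on size and time.

Let $k^*$ be the largest index with $w_{k^*}\ge\delta$. Then $w_{k^*}\le(1+\varepsilon')\delta+\eta/3$. Theorem 1 applies to every copy $k\le k^*$, and after stabilization it gives $|X_i^k-u_i|\le K'(w_k+\delta)$. Hence each such $J_k$ contains a point $z_k$ within $K'\delta$ of $u_i$. Also, all of $J_{k^*}$ is within
$$D=K'(2w_{k^*}+\delta)$$
of $u_i$.

After the projection onto $J_{k^*}$, the error is therefore at most $D$. A later projection onto $J_k$ returns a point between its argument and $z_k$, so the error remains at most $D$. Finally,
$$D\le(1+\varepsilon')K\big((3+2\varepsilon')\delta+2\eta/3\big)\le K\big((3+\varepsilon)\delta+\eta\big).\qquad∎$$

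## 6 A Matching Lower Bound

We build a network with $K$ close to 1. In it, one change of the inputs, by at most $2\delta$ each, can make a node believe that its solution has risen by almost $4\delta$. Each level of the network contributes a real rise of $2\delta$. It also passes on half of the apparent rise of the previous level, although that contribution ought to cancel. The number 4 is the fixed point of $g\mapsto2+g/2$.

### 6.1 The network

Fix $\varepsilon\in(0,1)$ and an integer $b\ge1$. In this section, let
$$\gamma=\varepsilon/32,\qquad\beta=1-\gamma,\qquad h=\lceil\log_2(2/\gamma)\rceil.$$
Set $N_h=1$. For $\ell=h,\dots,1$, let $p_\ell$ be the least prime with $p_\ell\ge2N_\ell/\gamma$, and set $N_{\ell-1}=p_\ell-1$. Thus $N_0\ge\dots\ge N_h$. Put $\delta_0=1/(2N_0+1)$. All these numbers depend only on $\varepsilon$.

Choose an integer $m=O_\varepsilon(b)$ such that
$$m^h\cdot\frac{20N_0^2}{\gamma}\cdot2^b\exp\Big(-\frac{\gamma^2m}{2N_0^2}\Big)<\frac12. \tag{4}$$
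Let $\mathcal H$ be the family of subsets of $[m]$ of size at most $\gamma m$.

A *gadget* is attached to $m$ existing nodes $s_1,\dots,s_m$, called its *sources*. It adds a *collector*, a *relay*, and one *receiver* $y_H$ for each $H\in\mathcal H$. Their equations (1) are
$$
\begin{aligned}
u_{\rm col}&=\gamma v_{\rm col}+\frac\beta m\sum_{j=1}^mu_{s_j},\\
u_{\rm rel}&=\gamma v_{\rm rel}+\beta u_{\rm col},\\
u_{y_H}&=v_{y_H}+\frac{\beta^3}{2m}\sum_{j\notin H}u_{s_j}-\frac\beta2u_{\rm rel}.
\end{aligned}\tag{5}
$$
The collector has exactly one outgoing register. The receiver $y_H$ hears about the sources in $H$ only through that register.

The network has *main nodes* on levels $0,\dots,h$. Those on level $\ell$ are named
$$(H_1,\dots,H_\ell,\ j_{\ell+1},\dots,j_h)\in\mathcal H^\ell\times[m]^{h-\ell}.$$
A node $i$ on level 0 has the equation $u_i=v_i$. For each $\ell\ge1$ there is one gadget for each pattern
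$$(H_1,\dots,H_{\ell-1},\,*,\,j_{\ell+1},\dots,j_h).$$
Replacing $*$ by $j\in[m]$ names its source $s_j$. Replacing $*$ by $H\in\mathcal H$ names its receiver $y_H$.

The network is acyclic and has at most $(3h+1)2^{mh}=2^{O_\varepsilon(b)}$ nodes. Its matrix $W$ is normalized diagonally dominant, with $\|B\|=\beta$.

Let $U(i)$ consist of node $i$ and all its ancestors. In a gadget on level $\ell$, the sets $U(s_1),\dots,U(s_m)$ are pairwise disjoint, because every name or pattern occurring in $U(s_j)$ has $j$ in position $\ell$.

**Lemma 5.** $1\le K\le1+2\gamma$.

*Proof.* The nodes on level 0 give $K\ge1$. Eliminating the collector and the relay from (5) gives
$$u_{y_H}=v_{y_H}-\frac{\beta^3}{2m}\sum_{j\in H}u_{s_j}-\frac{\beta\gamma}2(v_{\rm rel}+\beta v_{\rm col}). \tag{6}$$
Let $\|v\|\le1$, and assume by induction that $|u_{s_j}|\le1+2\gamma$ for all $j$. Since $\gamma+\beta=1$, the same bound holds at the collector and the relay. By (6),
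$$|u_{y_H}|\le1+\tfrac\gamma2(1+2\gamma)+\gamma\le1+2\gamma.\qquad∎$$

### 6.2 Steady assignments and jumps

Fix a $b$-bit algorithm for $W$, a number $\delta\in(0,\delta_0]$, and a number $\zeta>0$. Partition $\mathbb R$ into finitely many intervals so that those meeting $[-10,10]$ have length at most $\zeta$. We first reduce the behavior of each node, whatever its memory, to a relation between what it reads and what it writes.

The *view* of a node consists of its input and the contents of its incoming registers. Its *label* consists of the contents of its outgoing registers. For a sink, which has no outgoing registers, the label is instead the interval containing its output. Every node has finitely many possible labels.

In a *solo run* under a view $\sigma$, a node runs alone forever with its view held at $\sigma$. It may start with any state and any contents of its outgoing registers.

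**Definition 4.** A pair $(\sigma,\tau)$ is **valid** for a node if some solo run under $\sigma$ shows the label $\tau$ infinitely often.

Every view has a valid label. For each valid pair, fix such a solo run that starts with label $\tau$, and call it the *witness*.

Let $(\sigma,\tau)$ be valid for node $i$, and let $\sigma'$ be any view. Call a moment of the witness *good for $\tau'$* if its label is $\tau$ and if continuing from that moment under $\sigma'$ shows $\tau'$ infinitely often. Each of the infinitely many moments with label $\tau$ is good for some label. Hence some $\tau'$ has infinitely many good moments. Fix one such label and denote it by
$$\operatorname{next}_i(\sigma,\tau,\sigma').$$
This label is valid for $\sigma'$.

**Definition 5.** Let $U$ be a set of nodes that contains all ancestors of its members. An **assignment** on $U$ gives each node $i\in U$ an input $x_i\in[-1,1]$ and a label $\tau_i$, and thereby a view $\sigma_i$. It is **steady** if every pair $(\sigma_i,\tau_i)$ is valid.

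A **jump** from a steady assignment is an assignment $(x',\tau')$, with views $\sigma'$, such that $\|x'-x\|\le2\delta$ and each node either

* *sleeps*, meaning that $\tau_i'=\tau_i$, or
* *responds*, meaning that $\tau_i'=\operatorname{next}_i(\sigma_i,\tau_i,\sigma_i')$.

A jump need not be steady. A steady assignment is a jump from itself, with all nodes asleep. Inputs outside $U$ are taken to be $0$.

**Lemma 6.** Let $(x',\tau')$ be a jump from a steady assignment $(x,\tau)$ on $U$, and let $z\in U$ be a sink of the network. If $v\in[-1,1]^n$ is within $\delta'$ of both $x$ and $x'$, then the interval $\tau_z'$ is at distance at most $E(\delta')$ from $(W^{-1}v)_z$.

*Proof.* Extend the steady assignment to the whole network by choosing valid labels in topological order. The added nodes sleep. Let $\mathcal C$ be the configuration in which every node is at the start of its witness.

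Hold the input at $x$ and let the nodes take turns. In its turn, a node takes at least one step and stops at a moment when its label is again $\tau_i$. A responding node stops only at a moment that is good for $\tau_i'$. During a turn, all other nodes show their assigned labels, so the running node does follow its witness. Repeat until every node has had $t\ge1$ turns, giving $t$ rounds.

Now change the input to $x'$. In topological order, run each responding node until it shows $\tau_i'$. This happens, because its view is $\sigma_i'$ and it stopped at a good moment.

The run is $\delta'$-bounded around $v$ and ends with $O_z\in\tau_z'$. The configuration $\mathcal C$ does not depend on $t$, so the claim follows from Definition 3. ∎

### 6.3 Monochromatic walks

Let $p$ be a prime. For $k,k'\in\mathbb F_p^m$, draw an *arc* $k\to k'$ if $k'-k\in\{0,1\}^m$ and this difference has more than $(1-\gamma)m$ ones.

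The next lemma uses the rank argument of Croot, Lev and Pach [11], as applied to difference sets by Green [12]. The truncated alternating sum in its proof also appears in [13]. That paper sharpens a related bound of Alon on sets with no nonzero difference in $\{0,1\}^m$.

**Lemma 7.** Color $\mathbb F_p^m$ with $Q$ colors. The fraction of points at which no monochromatic walk with $N$ arcs starts is at most
$$2QN\exp\Big(-\frac{\gamma^2m}{2(p-1)^2}\Big).$$

*Proof.* First let $F\subseteq\mathbb F_p^m$ contain no arc. Consider
$$P(z)=\Big(\sum_{\substack{S\subseteq[m]\\|S|\le(1-\gamma)m}}(-1)^{|S|}\prod_{j\in S}z_j\Big)\ \prod_{j=1}^m\prod_{a=2}^{p-1}(z_j-a).$$
We have $P(0)\ne0$. The double product vanishes outside $\{0,1\}^m$. At a $0/1$ vector with $d$ ones, where $1\le d\le(1-\gamma)m$, the sum equals $(1-1)^d=0$. So the matrix $(P(k'-k))_{k,k'\in F}$ is diagonal and has rank $|F|$.

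The polynomial $P$ has degree at most $p-1$ in each variable, and total degree at most $D=(p-1-\gamma)m$. Every monomial of $P(k'-k)$ has degree at most $D/2$ in $k$ or in $k'$. Grouping the terms by that factor shows that the rank is at most twice the number of vectors in $\{0,\dots,p-1\}^m$ with sum at most $D/2$. This threshold is $\gamma m/2$ below the mean, so Hoeffding's inequality gives
$$|F|\le2p^m\exp\big(-\gamma^2m/(2(p-1)^2)\big).$$

Now classify the points in the statement by their color and by the length of the longest monochromatic walk starting at them. There are at most $QN$ classes. No class contains an arc $k\to k'$, since a longer walk would then start at $k$. Apply the bound to each class. ∎

### 6.4 Ramps

The *height* of node $i$ in an assignment with inputs $x$ is $(W^{-1}x)_i$. It depends only on the inputs in $U(i)$.

**Definition 6.** A **ramp** for node $i$, of length $N$ and slope $g$, is a sequence $S_0,\dots,S_N$ of steady assignments on $U(i)$ with inputs in $[0,2\delta N_0]$, such that for each $t<N$:

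(a) some jump from $S_t$ gives $i$ the label that it has in $S_{t+1}$;

(b) the height of $i$ in $S_{t+1}$ exceeds its height in $S_t$ by at least $g\delta$.

The inputs of $S_{t+1}$ may be far from those of $S_t$. Condition (a) says that a change of at most $2\delta$ nevertheless suffices to make $i$ look as it does in $S_{t+1}$.

Let $g_\ell=4-2^{1-\ell}-22\gamma$. Then $0<g_\ell<4$ and $g_\ell=2+g_{\ell-1}/2-11\gamma$.

**Lemma 8.** There are $H_1,\dots,H_h\in\mathcal H$ with the following property. For every $\ell\in\{0,\dots,h\}$ and all $j_{\ell+1},\dots,j_h$, the main node $(H_1,\dots,H_\ell,j_{\ell+1},\dots,j_h)$ has a ramp of length $N_\ell$ and slope $g_\ell$.

*Proof.* We use induction on $\ell$. The view of a node on level 0 is just its input. Give it the input $2\delta t$ in $S_t$. Start with any valid label, and obtain the following labels by applying $\operatorname{next}$. This is a ramp of slope $2\ge g_0$.

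Suppose that $H_1,\dots,H_{\ell-1}$ have been chosen. Write $p=p_\ell$, $N=N_\ell$ and $g=g_{\ell-1}$. Consider the $m^{h-\ell}$ gadgets on level $\ell$ whose patterns begin with $H_1,\dots,H_{\ell-1}$. Each source of such a gadget has a ramp of slope $g$ with positions $0,\dots,p-1$. Identify these positions with $\mathbb F_p$.

*Step 1: a coloring for each gadget.* Given $k\in\mathbb F_p^m$, put each $U(s_j)$ in position $k_j$ of its ramp. This is possible because these sets are disjoint. Give the collector the input $0$, and choose a label $\alpha(k)\in\{0,1\}^b$ that is valid for its view. Let $\mu(k)$ be the average height of the sources. Color $k$ by the pair
$$\big(\alpha(k),\ \lfloor\mu(k)/(\gamma\delta)\rfloor\big).$$
Since $|\mu(k)|\le2\delta N_0K\le4\delta N_0$, there are at most $2^b\cdot10N_0/\gamma$ colors.

*Step 2: the choice of $H_\ell$.* Choose $k^0\in\mathbb F_p^m$ uniformly at random, and put
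$$H=\{j:\ k_j^0\ge p-N\}.$$
The expected size of $H$ is $mN/p\le\gamma m/2$. So $H\in\mathcal H$ with probability at least $1/2$. By Lemma 7 and (4), with probability greater than $1/2$ every one of the colorings has a monochromatic walk with $N$ arcs starting at $k^0$. Fix a point $k^0$ with both properties, and set $H_\ell=H$.

Now fix one of the gadgets and its walk $k^0\to k^1\to\dots\to k^N$. A coordinate $j\notin H$ starts at a position at most $p-1-N$, so it never wraps around. At each arc it either stays in place or advances one position along its ramp. At least $(1-2\gamma)m$ coordinates outside $H$ advance at each arc.

*Step 3: the steady assignments.* Define $S_t$ on $U(y_H)$ as follows.

* Each $U(s_j)$ is in position $k_j^t$.
* The collector has input $0$ and label $\alpha(k^t)$. This label is the same for all $t$.
* The relay has input $0$, so its view is the same for all $t$. Give it one fixed valid label.
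* The receiver $y_H$ has input $2\delta t$. Let $\sigma_t$ be its resulting view. Its label $\tau_0$ is any valid label for $\sigma_0$, and $\tau_{t+1}=\operatorname{next}_{y_H}(\sigma_t,\tau_t,\sigma_{t+1})$.

Each $S_t$ is steady and has inputs in $[0,2\delta N_0]$.

*Step 4: the jumps.* Start from $S_t$. For each advancing coordinate $j\notin H$, perform on $U(s_j)$ the jump provided by its ramp. Raise the input of $y_H$ by $2\delta$ and let $y_H$ respond. All other nodes, including the collector and the relay, keep their inputs and sleep.

The receiver reads only its input, the relay, and the sources outside $H$. Its new view is therefore exactly $\sigma_{t+1}$, and its new label is $\tau_{t+1}$. This proves (a).

*Step 5: the heights.* By (5), the height of $y_H$ in $S_t$ is
$$2\delta t+\frac{\beta^3}{2m}\sum_{j\notin H}(\text{height of }s_j\text{ in }S_t)-\frac{\beta^3}2\mu(k^t).$$
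The walk is monochromatic, so $|\mu(k^{t+1})-\mu(k^t)|\le\gamma\delta$. From $S_t$ to $S_{t+1}$, the height thus grows by at least
$$\Big(2+\frac{\beta^3}2\big((1-2\gamma)g-\gamma\big)\Big)\delta\ \ge\ \Big(2+\frac g2-11\gamma\Big)\delta=g_\ell\,\delta.$$
Here we used $\beta^3(1-2\gamma)\ge1-5\gamma$ and $0<g<4$. This proves (b). ∎

### 6.5 The bound

**Theorem 3.** For every $\varepsilon\in(0,1)$ there are $C,\delta_0>0$ such that the following holds. For every integer $b\ge1$ and every $n\ge2^{Cb}$, there is a normalized diagonally dominant $n\times n$ matrix $W$, with an acyclic network and $\|B\|=1-\varepsilon/32$, for which every $b$-bit algorithm satisfies
$$E(\delta)\ge(2-\varepsilon)K\delta\qquad\text{and}\qquad E(0)+E(\delta)\ge(3-\varepsilon)K\delta$$
for all $\delta\in(0,\delta_0]$.

*Proof.* Take the network of Section 6.1, and add isolated nodes with $W_{ii}=1$ to reach $n$ nodes. This affects none of the lemmas. We may assume that $E(\delta)\le6$, since otherwise both inequalities hold.

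By Lemma 8, the sink $z=(H_1,\dots,H_h)$ has a ramp $S_0,S_1$ of slope $g_h\ge4-23\gamma$. Let $x^0,x^1$ be its input vectors. Let $u^0,u^1$ be the corresponding heights of $z$, so that $u^1-u^0\ge g_h\delta$. Let the interval $Z$ be the label of $z$ in $S_1$. We apply Lemma 6 three times.

1. Use $S_1$ with $v=x^1$. The distance from $Z$ to $u^1$ is at most $E(0)$.
2. Use $S_1$, with $v$ obtained from $x^1$ by adding $\delta$ to coordinate $z$. This vector is in $[-1,1]^n$ because $\delta\le\delta_0$. By (5), the distance from $Z$ to $u^1+\delta$ is at most $E(\delta)$.
3. Use the jump from $S_0$, with $v$ the midpoint of its old and new inputs. Then $\|v-x^0\|\le\delta$. So $Z$ is within $E(\delta)$ of a number that is at most $u^0+K\delta$.

By item 2, $Z$ meets $[-10,10]$, so its length is at most $\zeta$. Combining item 3 with items 1 and 2 gives
$$E(0)+E(\delta)+\zeta\ge(g_h-K)\delta\ge(3-25\gamma)\delta,$$
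$$2E(\delta)+\zeta\ge(g_h+1-K)\delta\ge(4-25\gamma)\delta.$$
Neither $W$ nor $E$ depends on $\zeta$, so we may let $\zeta\to0$. The theorem follows from $K\le1+2\gamma$ and $\varepsilon=32\gamma$. ∎

**Corollary 1.** The first statement below is true for $c>2$ and false for $c<2$. The second is true for $c>3$ and false for $c<3$.

1. For all $\beta_0<1$ and $\delta\in(0,1]$ there is a $b$ such that every normalized diagonally dominant $W$ with $\|B\|\le\beta_0$ has a $b$-bit algorithm with $E(\delta)\le cK\delta$.
2. For all $\beta_0<1$ and $\eta\in(0,1]$ there is a $b$ such that every such $W$ has a $b$-bit algorithm with $E(\delta)\le K(c\delta+\eta)$ for all $\delta\in[0,1]$.

*Proof.* The positive parts follow from Theorems 1 and 2. For $c<2$, apply Theorem 3 with $\varepsilon<2-c$ and $\delta=\delta_0$. For $c<3$, choose $\varepsilon$ and then $\eta$ so that $\varepsilon+2\eta/\delta_0<3-c$. The second statement would give
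$$E(0)+E(\delta_0)\le K(c\delta_0+2\eta)<(3-\varepsilon)K\delta_0,$$
which contradicts Theorem 3. ∎

## 7 Discussion

For registers of size independent of $n$, the results determine the whole worst-case tradeoff between accuracy on constant inputs and accuracy on fluctuating ones. Measure the pair $(E(0),E(\delta))$ in units of $K\delta$. Theorem 1 approaches $(1,2)$, and Theorem 2 approaches $(0,3)$. Running both algorithms and taking a fixed convex combination of their outputs approaches any point on the segment between these two. Theorem 3 shows that no point of the segment can be improved in either coordinate without a loss in the other.

### 7.1 Relation to perturbation theory

The discussion in [1] contrasts a right-hand side that is measured once, with an error, with one that keeps changing. For the former, the worst error is $K\delta$. Corollary 1 gives the additional cost of the latter in our model. The lower bound uses little of the freedom to change the inputs: in each run of Lemma 6, they change at most once.

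### 7.2 Relation to synchronous computation

The loss in Theorem 3 is caused by asynchrony. On the same network, run the synchronous Jacobi iteration, but let each receiver delay the values from its sources by two rounds. The two paths from a source then have equal delay, so the cancellation in (6) is exact. The proof of Lemma 5 gives a radius of at most $(1+2\gamma)\delta$. Rounding the messages to $O(\log(1/(\gamma\delta)))$ bits adds at most $\gamma\delta$.

### 7.3 Limits of the lower bound

Theorem 3 concerns deterministic algorithms. It relies on acyclicity, so it does not cover networks in which readers can send acknowledgements. Its networks also have large degrees. The upper bounds need no assumption on the graph.

The lower bound covers registers of up to $(\log_2n)/C$ bits, whereas $O(n\log(2/\eta))$ bits suffice for the factor 1 with additive error $K\eta$. We do not know where between these sizes the factors 2 and 3 begin to fall.
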